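\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\giv}{\,|\,}
\newcommand{\ka}{\varkappa}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\Nat}{\mathbb N}
\newcommand{\bb}{{\bf b}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title[Gnedin's species sampling model]
{Gnedin's Species Sampling Model from a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\noindent
Gnedin's two-parameter partition is known to be a mixture of Fisher's
partitions. An elementary proof of this theorem is given for the whole
parameter range. The succession rule of the mixture is found from one
telescoping sum, and the normalizing constant is read off as the probability
that all balls share a box.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}

\noindent
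A sample of individuals classified by species can be pictured as balls
$1,2,\dots$ thrown one after another into boxes. The best known rules for doing
so generate the Ewens-Pitman partitions $\Pi^{\alpha,\theta}$ of $\Nat$ (see
\cite{CSP}). Among these are Fisher's partitions $\Pi^{-1,\ka}$, which have a
prescribed finite number $\ka$ of boxes \cite{Fisher}. Gnedin \cite{Gnedin}
found a rule, with quadratic polynomials in place of linear ones, whose
partition $\Pi$ has a finite but random number of boxes. His main result
\cite[Theorem 1]{Gnedin} represents $\Pi$ as a mixture of the $\Pi^{-1,\ka}$
with explicit weights of total mass one.

The proof in \cite{Gnedin} takes the existence of a mixture representation from
the Gnedin-Pitman classification of extreme Gibbs partitions
\cite[Theorem 12]{Gibbs} (see \cite{Boundary} for a derivation by coupling). It
then excludes the singleton component, and obtains the weights as limits of
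finite-sample distributions written in terms of Lah numbers. For a part of the
parameter range, Cerquetti \cite[Theorem 4]{Cerquetti} identified the weights as
a shifted generalized Waring distribution and checked the representation by
Bayes' formula. In her argument both the prior and the posterior are first
computed as limits, using central and noncentral Lah numbers.

Like Cerquetti we use Bayes' formula, but only to compare two neighbouring
posterior masses, so that all normalizing constants cancel. The resulting
recursion telescopes, and its sum is Gnedin's rule. The argument needs no
classification of Gibbs partitions, no enumeration of partitions and no
hypergeometric summation theorem. The one formula quoted is Euler's limit for
the gamma function, which puts the normalizing constant in its usual form. The
telescoping device itself goes back to Gauss, as we explain in
Section~\ref{Gauss}.

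\section{Two allocation rules}\label{Rules}

\noindent
Both rules put ball $1$ in a box of its own. Suppose that balls $1,\dots,n$ form
a partition $\bb$ with $k$ boxes, of sizes $n_1,\dots,n_k$. {\it Fisher's rule}
with parameter $\ka\in\Nat$ sends ball $n+1$
\begin{itemize}
\item[$({\rm O}^\ka)$] to the $j$th old box with probability $(n_j+1)/(\ka+n)$,
\item[$({\rm N}^\ka)$] to a new box with probability $(\ka-k)/(\ka+n)$.
\end{itemize}
The resulting partition $\Pi^{-1,\ka}$ of $\Nat$ has exactly $\ka$ boxes almost
surely. Indeed, the number of boxes cannot exceed $\ka$, and if it is $k<\ka$ at
step $n$, then it stays at $k$ forever with probability
$\prod_{m\geq n}\bigl(1-\frac{\ka-k}{\ka+m}\bigr)=0$. Multiplying the transition
probabilities, we see that the first $n$ balls form $\bb$ with probability
\[
p_\ka(\bb)=\frac{\prod_{i=1}^{k-1}(\ka-i)}{\prod_{m=1}^{n-1}(\ka+m)}\,
\prod_{j=1}^k n_j!\,.
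\]
Thus $p_\ka(\bb)=0$ for $\ka<k$, and
\begin{equation}\label{lik}
p_{\ka+1}(\bb)=\frac{\ka(\ka+1)}{(\ka+1-k)(\ka+n)}\,p_\ka(\bb),
\qquad \ka\geq k.
\end{equation}

{\it Gnedin's rule} involves the quadratics
\[
g(x)=x^2-\gamma x+\zeta,\qquad h(x)=x^2+\gamma x+\zeta=(x+z_1)(x+z_2),
\]
where $z_1,z_2$ may be complex. It sends ball $n+1$
\begin{itemize}
\item[(O)] to the $j$th old box with probability $(n_j+1)(n-k+\gamma)/h(n)$,
\item[(N)] to a new box with the remaining probability, which is $g(k)/h(n)$.
\end{itemize}
The parameters are admissible if $\gamma>0$ and either (i) $g$ is positive on
$\Nat$, or (ii) $g$ vanishes at some $k_0\in\Nat$ and is positive at
$1,\dots,k_0-1$.\footnote{The rule in \cite{Gnedin} also allows $\gamma=0$. In
that degenerate case every ball opens a new box, so there is no mixture over
finite $\ka$ to speak of.}
In both cases $h(n)=g(1)+(n+1)(n-1+\gamma)>0$ for $n\in\Nat$. We write $\Pi$ for
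the resulting partition of $\Nat$, $\Pi_n$ for its restriction to
$\{1,\dots,n\}$, and $K\leq\infty$ for the number of boxes of $\Pi$.

\section{The mixture and its succession rule}\label{Main}

\noindent
Let $w_1=1$, and define further weights by
\begin{equation}\label{prior}
w_{\ka+1}=\frac{g(\ka)}{\ka(\ka+1)}\,w_\ka,\qquad \ka\in\Nat.
\end{equation}
The denominator here matches the numerator in (\ref{lik}). The weights are
nonnegative and satisfy
\begin{equation}\label{tail}
w_\ka=O(\ka^{-1-\gamma}).
\end{equation}
In case (ii) this holds because $w_\ka=0$ for $\ka>k_0$. In case (i) the factor
in (\ref{prior}) is $1-(1+\gamma)/\ka+O(\ka^{-2})$, so the sequence
$\ka^{1+\gamma}w_\ka$ has successive ratios $1+O(\ka^{-2})$ and is bounded.
Since $\gamma>0$, the weights have a finite sum. Hence there is $C>0$ for which
$(Cw_\ka)$ is a probability distribution on $\Nat$. We shall not need the value
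of $C$ until the last step.

\begin{theorem}[Gnedin]\label{Thm}
For all admissible $\gamma,\zeta$, the number of boxes $K$ is almost surely
finite, with
\begin{equation}\label{distK}
\prob(K=\ka)=\frac{\Gamma(z_1+1)\Gamma(z_2+1)}{\Gamma(\gamma)}\,
\frac{\prod_{i=1}^{\ka-1}(i^2-\gamma i+\zeta)}{\ka!\,(\ka-1)!},
\qquad\ka\in\Nat,
\end{equation}
and given $K=\ka$ the partition $\Pi$ is distributed as $\Pi^{-1,\ka}$. Thus the
weights {\rm(\ref{distK})} sum to one, and $\Pi$ is the mixture of Fisher's
partitions with these weights.
\end{theorem}

\begin{proof}
Draw $M$ with $\prob(M=\ka)=Cw_\ka$, and generate a partition $\Pi'$ by Fisher's
rule with parameter $M$. We show that $\Pi'$ obeys Gnedin's rule.

Fix a partition $\bb$ as above with $\prob(\Pi'_n=\bb)>0$, and let
$t_\ka=\prob(M=\ka\giv\Pi'_n=\bb)$. By Bayes' formula $t_\ka$ is proportional to
$w_\ka p_\ka(\bb)$. So $t_\ka=0$ for $\ka<k$, and $\ka t_\ka\to0$ by
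(\ref{tail}). Multiplying (\ref{lik}) by (\ref{prior}) gives
\begin{equation}\label{post}
(\ka+1-k)\,t_{\ka+1}=\frac{g(\ka)}{\ka+n}\,t_\ka,\qquad \ka\geq k.
\end{equation}
Division with remainder, $g(\ka)=(\ka+n)(\ka-n-\gamma)+h(n)$, turns this into
\[
(\ka+1-k)\,t_{\ka+1}-(\ka-k)\,t_\ka
=\left(\frac{h(n)}{\ka+n}-(n-k+\gamma)\right)t_\ka .
\]
Sum over $\ka\geq k$. The left side telescopes to $0$ and $\sum t_\ka=1$, so
\begin{equation}\label{key}
\sum_{\ka\geq k}\frac{t_\ka}{\ka+n}=\frac{n-k+\gamma}{h(n)}.
\end{equation}
Given $\Pi'_n=\bb$, ball $n+1$ joins the $j$th old box with probability
$\sum_\ka t_\ka(n_j+1)/(\ka+n)$. By (\ref{key}) this is rule (O), and (N) is the
complementary probability. Hence $\Pi'\ed\Pi$. Since $\Pi'$ has exactly $M$
boxes almost surely, it follows that $(\Pi',M)\ed(\Pi,K)$.

Only the value of $C$ remains to be found. As $w_1=1$, we have $C=\prob(K=1)$,
the probability that every ball joins the first box. Write
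$(a)_N=a(a+1)\cdots(a+N-1)$. By (O),
\[
C=\prod_{n=1}^\infty\frac{(n+1)(n-1+\gamma)}{(n+z_1)(n+z_2)}
=\lim_{N\to\infty}\frac{(2)_N\,(\gamma)_N}{(z_1+1)_N\,(z_2+1)_N}
=\frac{\Gamma(z_1+1)\Gamma(z_2+1)}{\Gamma(\gamma)}.
\]
The last equality uses $z_1+z_2=\gamma$ and Euler's limit
$(a)_N\sim N!\,N^{a-1}/\Gamma(a)$, valid for complex $a\neq0,-1,-2,\dots$
\cite[\S12.11]{WW}. It applies to $a=z_i+1$ because $h$ has no zero in $\Nat$.
By (\ref{prior}), $Cw_\ka$ is now the right side of (\ref{distK}).
\end{proof}

\section{The posterior distribution and Gauss's sum}\label{Gauss}

\noindent
The recursion (\ref{post}) also yields the posterior distribution of $K$, which
the proof did not require in explicit form. Its first mass $t_k$ is the
conditional probability that no box is opened after step $n$, namely
$\prod_{m\geq n}(m+k)(m-k+\gamma)/h(m)$. Evaluating this product by Euler's
limit and iterating (\ref{post}), we get
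\[
\prob(K=\ka\giv\Pi_n=\bb)=
\frac{\Gamma(n+z_1)\Gamma(n+z_2)}{\Gamma(n-k+\gamma)}\,
\frac{\prod_{i=k}^{\ka-1}g(i)}{(\ka-k)!\,(\ka+n-1)!},\qquad\ka\geq k.
\]
For $\zeta=0$ this is Equation (10) of \cite{Gnedin}. See \cite{Cerquetti} for
the posterior in a two-parameter range, and \cite{MH} for the posterior and the
succession rule under an arbitrary prior, where they are expressed through
infinite series.

To see the classical origin of (\ref{key}), put $a=k-z_1$, $b=k-z_2$ and
$c=n+k$. By (\ref{post}), the ratios $t_{k+r}/t_k$ are the terms of the
hypergeometric series
\[
F(c)=\sum_{r\geq0}\frac{(a)_r(b)_r}{(c)_r\,r!},
\]
and (\ref{key}) becomes the contiguous relation
\[
(c-a)(c-b)\,F(c+1)=c\,(c-a-b)\,F(c).
\]
Proving this relation by telescoping is the first step in Gauss's evaluation of
$F(c)$; see \cite[\S14.11]{WW}, and \cite{Koornwinder} for an algorithmic
treatment. One could deduce Theorem~\ref{Thm} from the finished evaluation, but
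that would import the main point, since for $n=k=1$ it states precisely that the
weights (\ref{distK}) sum to one. The observation of this note is that Gauss's
first step is already the succession rule (O), so the mixture can be identified
without evaluating $F(c)$.

\end{document}
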